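\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Effect of Symmetric Population Flow on Epidemic Overshoot:\\ A Network-Independent Limit and a Matching Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the control of population flow can lower the total number of infections in a continuous-time networked SEIR model. All sub-populations have the same spread parameters, with reproduction number $R>1$, and travel does not depend on infection state. Initially nobody is immune and at least half of each sub-population is susceptible. Suppose that the network is connected, that the flows are symmetric, and that each route always carries between a fraction $\theta$ and all of its nominal volume. We prove that the attack rate then exceeds the herd immunity threshold $1-1/R$ by at least $\exp(-C/\theta)$. The constant $C$ depends only on the spread parameters, and not on the network, the populations, the seed, or the control policy. In particular, every connected network with constant symmetric flows has an overshoot of at least a fixed amount. The order of the exponent is exact: on a suitable path, reopening the routes one after another gives an overshoot of at most $\exp(-c/\theta)$. Symmetry cannot be dropped, since constant flow around a suitable one-way ring makes the overshoot arbitrarily small.
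\end{abstract}

\section{Introduction}

Restricting travel is among the first responses to a new infectious disease, and it can delay the spread of an outbreak~\cite{chinazzi}. It is less clear whether it can change the number of people who are eventually infected. In a homogeneous population with reproduction number $R>1$, the epidemic cannot end until a fraction $1-1/R$ is immune. An uncontrolled epidemic infects more people than this~\cite{kermack}. The excess, called the \emph{overshoot}, is the part of the epidemic that a temporary intervention can hope to prevent~\cite{handel}. A sufficiently strong and long reduction of transmission removes almost all of it~\cite{bliman}. We ask whether the same can be done by acting on travel alone.

The question comes from Butler et al.~\cite{butler}, who introduce a networked susceptible-exposed-infected-recovered (SEIR) model with population flows; see also~\cite{butler2}. They show that the susceptible proportions converge to a common value $\alpha\in[0,1]$, which they do not determine, and they propose a feedback law that scales down the flows. In simulations on a symmetric flight network, this law has little effect on the total number of infections.

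Previous rigorous work addresses other parts of the problem. For a diffusive SIR equation with constant coefficients and constant initial susceptible density, Ducasse~\cite{ducasse} proves that the final size is at most that of the well-mixed model. Travelling waves on the line are constructed in~\cite{hosono}, and their final size is not explicit. Mass\'e et al.~\cite{masse} bound the final size of a networked SEIR model whose reproduction number is below one. Borgs, Huang, and Zhao~\cite{borgs} show, for a stochastic model with two communities, that a travel ban imposed after the outbreak becomes noticeable leaves the limiting final size unchanged. We know of no earlier positive lower bound on the overshoot that is uniform over networks, even for constant flows. The difficulty is that a city that has overshot can be replenished with susceptible travellers from cities that have had no outbreak, and on a general network this can happen on every time scale.

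\subsection{Contributions}

We consider the continuous-time model with common spread parameters, $R>1$, and state-independent travel. Initially there is no immunity, and at least half of every sub-population is susceptible. Our results are the following.
\begin{enumerate}
\item On any connected network, every symmetric flow policy that keeps each route between $\theta$ and $1$ times its nominal volume leaves an overshoot of at least $\exp(-C/\theta)$ (Theorem~\ref{thm:lower}). This covers all constant symmetric flows, and the feedback law of~\cite{butler} on symmetric networks (Corollary~\ref{cor:feedback}).
\item For small $\theta$, we construct a path network and a policy of this kind with overshoot at most $\exp(-c/\theta)$ (Theorem~\ref{thm:upper}). The least overshoot over all symmetric networks and policies is therefore $\exp(-\Theta(1/\theta))$ (Corollary~\ref{cor:law}).
\item Constant flows that are balanced but not symmetric can make the overshoot arbitrarily small (Theorem~\ref{thm:ring}).
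\end{enumerate}

The proof of the lower bound uses the exponential weights of Davies~\cite{davies}, negative powers of a positive supersolution as in Moser~\cite{moser}, and the ratio $Ly/y$ as in Donsker and Varadhan~\cite{dv}. Its new ingredients are a clock built from the epidemic itself, which takes the place of any geometric assumption on the network, and a Lyapunov function that depends on this clock.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:analysis} proves the lower bound. Section~\ref{sec:control} treats control policies, Section~\ref{sec:ring} treats one-way flows, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Products, functions, and inequalities of vectors are taken entrywise. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, and $1_{A}$ is the indicator of a condition $A$. The base of the natural logarithm is $\E$, while $e$ is the exposed proportion. For sub-population sizes $N_i$, we set $\av{f}=\sum_iN_if_i/\sum_iN_i$. The letters $C$ and $c$ denote positive constants that depend only on the spread parameters $\beta,\sigma,\delta$ and may change from line to line. Differential equations and inequalities hold for almost every $t$.

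\section{SEIR Model with Restricted Flows}\label{sec:model}

Consider finitely many sub-populations of sizes $N_i>0$, and let $F_{ij}(t)\ge0$ be the flow from $j$ to $i$. Define
\[
(Lf)_i=\frac1{N_i}\sum_{j\ne i}F_{ij}(t)(f_j-f_i).
\]
When the flow into each node equals the flow out, the model in~\cite[Eq.~(3)]{butler} with common spread parameters reads
\begin{equation}\label{eq:model}
\dot s=Ls-\beta sx,\qquad \dot e=Le+\beta sx-\sigma e,\qquad \dot x=Lx+\sigma e-\delta x,\qquad \dot r=Lr+\delta x .
\end{equation}

\begin{assumption}\label{as:init}
The constants $\beta,\sigma,\delta$ are positive and $R=\beta/\delta>1$. For all $i$, we have $s_i(0)\ge\frac12$, $e_i(0),x_i(0)\ge0$, $r_i(0)=0$, and $s_i(0)+e_i(0)+x_i(0)=1$. For at least one $i$, we have $s_i(0)<1$.
\end{assumption}

\begin{assumption}\label{as:flow}
The flows are measurable in $t$ and balanced, that is, $\sum_jF_{ij}(t)=\sum_jF_{ji}(t)$. There are a number $\theta\in(0,1]$ and a constant nominal flow matrix $\bar F$ with strongly connected graph such that $\theta\bar F\le F(t)\le\bar F$ for all $t\ge0$.
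\end{assumption}

\begin{assumption}\label{as:sym}
The matrices $\bar F$ and $F(t)$, $t\ge 0$, are symmetric.
\end{assumption}

\begin{remark}
Each route may be controlled separately, by any open-loop or feedback rule. Constant flows correspond to $\theta=1$, however small or uneven they are. Thus $1/\theta$ measures how much the flow on a route may vary over time.
\end{remark}

The off-diagonal entries of $L$ are non-negative, so the comparison principle for cooperative linear systems applies. For the same reason, if $\Psi$ is a differentiable convex function of one or several variables, then
\begin{equation}\label{eq:convex}
\nabla\Psi(z_i)\cdot(Lz)_i\le (L\Psi(z))_i ,
\end{equation}
and the reverse holds for concave $\Psi$. Balance gives $\av{Lf}=0$ and
\[
\mathcal E_t(f):=-\av{fLf}=\frac{1}{2\sum_iN_i}\sum_{i,j}F_{ij}(t)(f_i-f_j)^2 .
\]
We set
\[
u=1-s,\qquad V=s+e+x-\frac{1+\log(Rs)}{R}\ \ge 0 .
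\]
The function $V$ is the classical conserved quantity of an isolated epidemic~\cite{kermack}; compare~\cite{ducasse} for the spatial setting. The next lemma collects standard facts.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:init}--\ref{as:flow}, the states are non-negative and sum to one at each node. Moreover,
\[
\dot V\le LV,\qquad s\ge s_*:=\tfrac12\E^{-R},\qquad \int_0^\infty\av{x}\,dt\le\frac1\delta,\qquad \int_0^\infty\mathcal E_t(s)\,dt\le\frac12 .
\]
There is $\alpha\le1/R$ such that $(s_i,e_i,x_i)\to(\alpha,0,0)$ for all $i$. The overshoot
\[
\Omega:=(1-\alpha)-(1-1/R)=1/R-\alpha
\]
satisfies
\begin{equation}\label{eq:V}
\Omega^2\le2\av{V(t)}\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The vector field preserves non-negativity, and the sum of the four states solves $\dot q=Lq$ with $q(0)=1$. The function $V$ is convex and is conserved by the terms of~\eqref{eq:model} that do not involve $L$. Hence $\dot V\le LV$ by~\eqref{eq:convex}. So $\max_iV_i$ does not increase, which gives $-\log s\le R+\log2$.

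The derivatives of $\av{s+e+x}$ and $\av{s+e}$ are $-\delta\av x$ and $-\sigma\av e$, and that of $\frac12\av{s^2}$ is at most $-\mathcal E_t(s)$. This proves the integral bounds. It also shows that $x_i$, $e_i$, and $\bar F_{ij}(s_i-s_j)^2$ are integrable. Being Lipschitz, they tend to zero. Since $\av s$ decreases, all $s_i$ have a common limit $\alpha$. If $\alpha>1/R$, the positive function $\av{e+x}$ would eventually increase, which is impossible.

Finally, $V(\alpha,0,0)\le\av{V(t)}$. The function $V(\cdot,0,0)$ and its derivative vanish at $1/R$, and its second derivative is at least $1$ on $(0,1/R]$. This gives~\eqref{eq:V}.
\end{proof}

\section{Model Analysis}\label{sec:analysis}

In this section Assumptions~\ref{as:init}--\ref{as:sym} are in force, and we prove that $\Omega\ge\exp(-C/\theta)$. We give each node a clock that measures the age of its outbreak, and we use symmetry to show that travel does little to mix different ages. We then show that a typical node has a substantial outbreak at age zero. At large ages the prevalence must be much smaller, and a Lyapunov function converts this decline into a deficit of susceptibles.

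Scaling the populations and flows, and changing the unit of time, affects neither $\Omega$ nor $\theta$. We may therefore assume in this section that $\sum_iN_i=1$ and $1/\sigma+1/\delta=1$. Define
\[
\omega=Rs-1\in[-1,R-1],\qquad y=e^{1/\sigma}x^{1/\delta},\qquad \rho(\omega)=2\big(\sqrt{1+\omega}-1\big)\ge-2 .
\]
Thus $y$ is a weighted geometric mean of the exposed and infected proportions.

\begin{lemma}\label{lem:reduce}
There is $B\ge1$, depending only on $\beta,\sigma,\delta$, such that after moving the time origin to $t=1$ we have $0<y\le1$ and
\begin{gather}
\dot y\ge Ly+\rho(\omega)y,\qquad \dot\omega\le L\omega,\qquad \dot u\le Lu+By,\label{eq:red1}\\
u(0)\le By(0),\qquad \int_0^\infty\av y\,dt\le B .\label{eq:red2}
\end{gather}
\end{lemma}

\begin{proof}
We argue in the original time. By connectivity, $e,x>0$ for $t>0$. Since $y$ is concave in $(e,x)$, we have
\[
\dot y-Ly\ge\Big(\frac{\beta sx}{\sigma e}+\frac{\sigma e}{\delta x}-2\Big)y\ge\big(2\sqrt{Rs}-2\big)y .
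\]
Let $t\ge1$, let $P$ be the transition matrix of $\dot f=Lf$ from time $t-1$ to time $t$, and let
\[
A(\varsigma)=\begin{bmatrix}-\sigma&\beta\varsigma\\ \sigma&-\delta\end{bmatrix}.
\]
By comparison, at each node the pair $(e,x)(t)$ lies between the images of $(Pe(t-1),Px(t-1))$ under $\exp A(s_*)$ and $\exp A(1)$. These two matrices have positive entries. Hence $e(t)$, $x(t)$, and $y(t)$ all lie between $c$ and $C$ times $P(e+x)(t-1)$. This gives the third inequality in~\eqref{eq:red1} and, with Lemma~\ref{lem:basic}, the integral bound. Since $x\le u$, we also have $\dot u\le Lu+\beta u$. Therefore $u(1)\le\E^\beta P(e+x)(0)\le Cy(1)$. The inequality for $\omega$ is immediate.
\end{proof}

We keep the new time origin for the rest of the section. Fix
\[
u_1=\frac{R-1}{2R},\qquad \Gamma=\max\Big\{1,\frac{8}{\rho((R-1)/2)}\Big\},\qquad \kappa=\frac1{200},\qquad k=\frac\kappa\Gamma ,
\]
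and
\begin{equation}\label{eq:p}
\varepsilon=\min\Big\{k,\ \varepsilon_0,\ \frac{\kappa}{4C_0R^2}\Big\},\qquad p=\frac{\varepsilon\theta}{6\Gamma},\qquad \lambda=\frac p\Gamma .
\end{equation}
Here $\varepsilon_0$ and $C_0$ are absolute constants, which are determined in the proof of Lemma~\ref{lem:state}. Only $p$ and $\lambda$ depend on $\theta$. Note that $kp=\kappa\lambda$, and that
\begin{equation}\label{eq:growth}
p\,\rho(\omega)\ge8\lambda\qquad\text{wherever }u\le u_1 .
\end{equation}
Set $\phi=y^p$ and $\chi=\phi^k$. By concavity,
\begin{equation}\label{eq:chi}
\dot\phi\ge L\phi-2p\phi,\qquad \dot\chi\ge L\chi+\kappa\lambda\rho(\omega)\chi .
\end{equation}

\subsection{The epidemic clock}

Define the clock $Z$ by
\[
\Phi_i(t)=\lambda\int_0^t\E^{\lambda(t-\tau)}\phi_i(\tau)\,d\tau,\qquad Z_i=\log\Phi_i,\qquad\text{so that}\quad \dot Z=\lambda\Big(1+\frac\phi\Phi\Big)\ge\lambda .
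\]
Each $Z_i$ increases from $-\infty$ to $\infty$. Hence, for every measurable $h\ge0$,
\begin{equation}\label{eq:sweep}
\int_0^\infty\av{\dot Z\,h(Z)}\,dt=\int_{\mathbb R}h(z)\,dz .
\end{equation}
The next lemma says that nodes joined by large flows have nearly equal clocks, in an averaged sense.

\begin{lemma}\label{lem:clock}
For all $t>0$ and all vectors $f\ge0$,
\[
\mathcal Q_t(f):=\sum_{i<j}F_{ij}(t)f_if_j\sinh^2(Z_i-Z_j)\le\varepsilon\big(\mathcal E_t(f)+\av{\dot Zf^2}\big).
\]
\end{lemma}

\begin{proof}
By continuity we may take $f>0$. Fix $t$ and consider the probability densities $\mu_i(\tau)=\lambda\E^{\lambda(t-\tau)}\phi_i(\tau)/\Phi_i(t)$ on $[0,t]$. All integrals below are over $\tau\in[0,t]$, and $Z$ is evaluated at $t$. Integration by parts gives
\[
p\int\mu_i\frac{\dot y_i}{y_i}=\frac{\lambda}{\Phi_i(t)}\big(\phi_i(t)-\E^{\lambda t}\phi_i(0)+\Phi_i(t)\big)\le\dot Z_i .
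\]
By~\eqref{eq:red1}, it follows that $\int\mu_i(Ly)_i/y_i\le\dot Z_i/p+2\le3\Gamma\dot Z_i/p$. Multiply by $N_if_i^2$ and sum over $i$. With $A_i=f_i\sqrt{\mu_i}$, symmetry of the flows yields
\begin{equation}\label{eq:dv}
\sum_{i<j}\int F_{ij}(\tau)\Big[\Big(A_i\sqrt{y_j/y_i}-A_j\sqrt{y_i/y_j}\Big)^2-(A_i-A_j)^2\Big]\le\frac{3\Gamma}p\av{\dot Zf^2}.
\end{equation}

Fix a pair $i<j$. Put $\Delta=Z_j-Z_i$, $h=\int\sqrt{\mu_i\mu_j}\in(0,1]$, and $M=h^{2-2/p}\ge1$. Then
\[
\int(A_i-A_j)^2=(f_i-f_j)^2+2f_if_j(1-h).
\]
We have $y_j/y_i=\E^{\Delta/p}(\mu_j/\mu_i)^{1/p}$, so Jensen's inequality gives
\[
\int\mu_i\frac{y_j}{y_i}=\E^{\Delta/p}\int\mu_j\Big(\sqrt{\mu_i/\mu_j}\Big)^{2-2/p}\ge\E^{\Delta/p}M .
\]
Likewise $\int\mu_jy_i/y_j\ge\E^{-\Delta/p}M$. With $X=(f_i\E^{\Delta/(2p)}-f_j\E^{-\Delta/(2p)})^2$, the integral of the first square in~\eqref{eq:dv} is therefore at least $X+2f_if_j(M-h)$. By convexity and $p\le\theta$,
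\[
M-h\ge(2/p-1)(1-h)\ge(1-h)/\theta .
\]
We use $F_{ij}(\tau)\ge\theta\bar F_{ij}$ for the first square and $F_{ij}(\tau)\le\bar F_{ij}$ for the second. The terms in $1-h$ cancel, and the pair contributes at least $\bar F_{ij}[\theta X-(f_i-f_j)^2]$ to~\eqref{eq:dv}.

Write $f_i/f_j=\E^{2\zeta}$. Since $\sinh^2$ is even and convex, and $4p\le1$,
\[
X+(f_i-f_j)^2=4f_if_j\Big[\sinh^2\Big(\frac\Delta{2p}+\zeta\Big)+\sinh^2\zeta\Big]\ge8f_if_j\sinh^2\frac{\Delta}{4p}\ge\frac{f_if_j\sinh^2\Delta}{2p^2}.
\]
Inserting this in~\eqref{eq:dv} and using $F(t)\le\bar F\le F(t)/\theta$, we obtain
\[
\mathcal Q_t(f)\le\frac{4p^2}{\theta^2}\,\mathcal E_t(f)+\frac{6\Gamma p}{\theta}\av{\dot Zf^2}.
\]
Both coefficients are at most $\varepsilon$, by~\eqref{eq:p}.
\end{proof}

\subsection{Weighted energy estimates}

The first estimate is the argument of Davies~\cite{davies}, with the clock in place of a distance.

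\begin{lemma}\label{lem:davies}
Let $v\ge0$ be locally Lipschitz with $\dot v\le Lv+\psi$. Let $w$ be continuous and piecewise $C^1$ with $|w'|\le1$. Then $f=\E^{w(Z)}v$ satisfies
\[
\frac12\frac d{dt}\av{f^2}\le\av{(w'(Z)+\varepsilon)\dot Zf^2}+\av{\E^{w(Z)}f\psi}.
\]
\end{lemma}

\begin{proof}
It suffices to bound $\av{\E^{2w(Z)}vLv}$ by $\varepsilon\av{\dot Zf^2}$. This term equals
\[
-\mathcal E_t(f)+\sum_{i<j}2F_{ij}f_if_j\big(\cosh(w(Z_i)-w(Z_j))-1\big).
\]
Since $2(\cosh z-1)\le\sinh^2z$, it is at most $-\mathcal E_t(f)+\mathcal Q_t(f)$, and Lemma~\ref{lem:clock} applies.
\end{proof}

The error $\varepsilon\av{\dot Zf^2}$ is too large to be accumulated over a long range of ages. The next lemma reduces it by a factor $b^2$, and it allows the weight to depend on $\omega$.

\begin{lemma}\label{lem:state}
Let $\ell$ and $b$ be functions of $(\omega,Z)\in[-1,R-1]\times\mathbb R$. Suppose that $\ell$ is $C^1$ off finitely many lines $Z=\mathrm{const}$, and that $\ell$, $\ell_\omega$, and $b$ are continuous and piecewise $C^1$ in each variable. Suppose also that $\E^\ell$ is convex in $\omega$, that $\ell_\omega>0$ and $0<b\le2$, and that
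\begin{equation}\label{eq:hyp}
|\ell_Z|\le2\kappa b,\qquad |\partial_Z\log\ell_\omega|\le2\kappa b,\qquad |\partial_\omega\log b|\le\ell_\omega,\qquad |\partial_Z\log b|\le2\kappa .
\end{equation}
Let $v>0$ be locally Lipschitz with $\dot v\ge Lv+\psi v$. Then $g=\E^{2\ell(\omega,Z)}/v$ satisfies
\[
\frac12\frac d{dt}\av{g^2}\le\big\langle\big[(2\ell_Z+C_0\varepsilon b^2)\dot Z-\psi\big]g^2\big\rangle .
\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Since $\dot\omega\le L\omega$, it suffices to show that
\[
T:=\av{g^2(2\ell_\omega L\omega-Lv/v)}\le C_0\varepsilon\av{\dot Zb^2g^2}.
\]
We do this in three parts, writing $\mathsf c(z)=\cosh z-1$.

1) \emph{The contribution of one route.} Fix $i<j$, and set $\Delta=|Z_i-Z_j|$ and $\zeta=\log(g_j/g_i)$. For $l\in\{i,j\}$ let
\[
\eta_l=\ell(\omega_j,Z_l)-\ell(\omega_i,Z_l),\qquad d_l=\ell(\omega_l,Z_j)-\ell(\omega_l,Z_i),
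\]
and put
\[
\eta=\frac{\eta_i+\eta_j}2,\qquad q=\frac{\eta_i-\eta_j}2=\frac{d_i-d_j}2,\qquad d=d_i+d_j,\qquad z=\eta-\zeta,\qquad S=\max\{|z|,|\zeta|\}.
\]
Then $\log(v_j/v_i)=2\eta+d-\zeta$ and $|\eta|\le2S$. By the convexity of $\E^\ell$, the pair contributes to $T$ at most
\[
F_{ij}\Big[g_i^2\Big(2\E^{\eta_i}-1-\frac{v_j}{v_i}\Big)+g_j^2\Big(2\E^{-\eta_j}-1-\frac{v_i}{v_j}\Big)\Big]=F_{ij}g_ig_j\,U,
\]
where
\begin{equation}\label{eq:U}
U=4(\E^q-1)\cosh z+4\mathsf c(z)-2\mathsf c(2z+d)-2\mathsf c(\zeta).
\end{equation}

Let $\hat b$ be the maximum of $b$ on the rectangle with opposite corners $(\omega_i,Z_i)$ and $(\omega_j,Z_j)$, and let $D=2\kappa\hat b\Delta\le4\kappa\Delta$. The numbers $\eta_i$ and $\eta_j$ have the same sign. The first condition in~\eqref{eq:hyp} gives $|d_l|\le D$, and the second gives $\E^{-D}|\eta_j|\le|\eta_i|\le\E^D|\eta_j|$. The last two give $\hat b\le b_l\exp(|\eta_l|+2\kappa\Delta)$ for $l\in\{i,j\}$. Hence
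\begin{equation}\label{eq:rect}
|d|\le2D,\qquad |q|\le D\min\{1,2S\},\qquad \hat b^2\le b_ib_j\,\E^{4S+4\kappa\Delta}.
\end{equation}

2) \emph{A bound on $U$.} Convexity gives $\mathsf c(3z/2)\le\frac34\mathsf c(2z+d)+\frac14\mathsf c(3d)$, and the power series gives $\mathsf c(z)\le\frac49\mathsf c(3z/2)$. Therefore
\[
U\le4(\E^D-1)\min\{1,2S\}\cosh z+\mathsf c(6D)-\tfrac89\mathsf c(3z/2)-2\mathsf c(\zeta).
\]
We apply Young's inequality to the first term. If $|z|\le1$, this term is at most $S^2/6+C(\E^D-1)^2$. If $|z|>1$, it is at most $\frac13\mathsf c(3z/2)+C(\E^D-1)^3$. Since $S^2/2\le\mathsf c(S)\le \mathsf c(3z/2)+\mathsf c(\zeta)$, in both cases
\[
U\le CD^2\E^{6D}-\tfrac12\mathsf c(S).
\]
If the first term on the right exceeds $\frac14\mathsf c(S)$, then $S\le7D+C$. In that case~\eqref{eq:rect} gives
\[
D^2\E^{6D}\le Cb_ib_j\Delta^2\E^{34D+4\kappa\Delta}\le Cb_ib_j\Delta^2\E^{140\kappa\Delta}\le Cb_ib_j\sinh^2\Delta .
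\]
So in every case $U\le-\frac14\mathsf c(S)+C_1b_ib_j\sinh^2\Delta$. Writing $S_{ij}$ for $S$ and summing over the pairs, we get
\begin{equation}\label{eq:T}
T\le-\tfrac14\mathcal G+C_1\mathcal Q_t(bg),\qquad \mathcal G:=\sum_{i<j}F_{ij}g_ig_j\,\mathsf c(S_{ij}).
\end{equation}

3) \emph{Absorbing the error.} Start at the corner $(\omega_l,Z_l)$ with the smaller value of $b$, and move to the opposite corner, first in $Z$ and then in $\omega$. By~\eqref{eq:hyp} and $b\le2$,
\[
|b_i-b_j|\le\min\{b_i,b_j\}(\E^{2\kappa\Delta}-1)+4|\eta|\le\sqrt{b_ib_j}\,\sinh\Delta+8S .
\]
Also $(b_ig_i-b_jg_j)^2\le8(g_i-g_j)^2+2g_ig_j(b_i-b_j)^2$ and $(g_i-g_j)^2=2g_ig_j\mathsf c(\zeta)$. Hence $\mathcal E_t(bg)\le C_2(\mathcal G+\mathcal Q_t(bg))$. If $\varepsilon C_2\le\frac12$, Lemma~\ref{lem:clock} now gives
\[
\mathcal Q_t(bg)\le2\varepsilon C_2\,\mathcal G+2\varepsilon\av{\dot Zb^2g^2}.
\]
With $C_0=2C_1$ and $\varepsilon_0=\min\{1/(2C_2),1/(8C_1C_2)\}$, the claim follows from~\eqref{eq:T}.
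\end{proof}

\subsection{Local outbreaks and their decline}

We next bound a negative moment of $y$ near age zero. This rules out a large part of the population being diluted with recovered travellers without having an outbreak of its own.

\begin{lemma}\label{lem:outbreak}
Let $w_1(Z)=2kZ$ for $Z\le0$ and $w_1(Z)=-Z/4$ for $Z\ge0$, and let $f_1=\E^{w_1(Z)}/\chi$. Then $\int_0^\infty\av{\dot Zf_1^2}\,dt\le C$.
\end{lemma}

\begin{proof}
The proof has two parts.

1) Let $d=(u-2B\phi)_+\le1$. By~\eqref{eq:red2} and $y\le\phi$, the vector $d$ vanishes for small $t$. Where $d>0$ we have $\phi<\frac12$, and so $y=\phi^{1/p}\le2^{1-1/p}\phi\le2p\phi$. From~\eqref{eq:red1} and~\eqref{eq:chi} we get $\dot d\le Ld+6Bp\phi$. The function $v=d^2/\chi$ is convex in $(d,\chi)$, increasing in $d$, and decreasing in $\chi$. Hence
\[
\dot v\le Lv+12Bp\,\phi/\chi+2\kappa\lambda v .
\]
Lemma~\ref{lem:davies}, applied to $f_2=\E^{-Z/4}v$, gives
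\[
\frac12\frac d{dt}\av{f_2^2}\le-\frac18\av{\dot Zf_2^2}+C\av{\lambda\E^{-Z/2}\phi^{1-2k}}.
\]
We have both $\lambda\phi^{1-2k}\le\dot Z$ and $\lambda(\phi/\Phi)^{1-2k}\le\dot Z$. So the last term is at most $C\av{\dot Z\E^{-|Z|/4}}$. By~\eqref{eq:sweep}, $\int_0^\infty\av{\dot Zf_2^2}\,dt\le C$.

2) Lemma~\ref{lem:davies}, applied with $v=1/\chi$, gives
\[
\frac12\frac d{dt}\av{f_1^2}\le\av{Gf_1^2},\qquad G=(w_1'(Z)+\varepsilon)\dot Z-kp\rho(\omega)\le\dot Z .
\]
Let $c_1=u_1/(4B)<1$. At each node with $Z\ne0$, one of the following cases occurs.
\begin{itemize}
\item $Z>0$. Then $G\le(-\frac14+\varepsilon+2\kappa)\dot Z\le-k\dot Z$.
\item $Z<0$ and $\phi\ge c_1\Phi$. Then $f_1^2=\Phi^{4k}\phi^{-2k}\le C\E^{-2k|Z|}$.
\item $Z<0$, $\phi<c_1\Phi$, and $u\le u_1$. Then $\dot Z\le2\lambda$, and~\eqref{eq:growth} gives $G\le3k\dot Z-8k\lambda\le-k\dot Z$.
\item $Z<0$, $\phi<c_1\Phi$, and $u>u_1$. Then $d\ge u_1/2$, so $f_1\le1/\chi\le Cf_2$.
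\end{itemize}
Therefore
\[
\frac12\frac d{dt}\av{f_1^2}\le-k\av{\dot Zf_1^2}+C\av{\dot Z(\E^{-2k|Z|}+f_2^2)}.
\]
As $t\downarrow0$ we have $\Phi\to0$, and hence $f_1\to0$. Integrating, and using~\eqref{eq:sweep} and part 1), proves the lemma.
\end{proof}

We now introduce the Lyapunov function. Let
\[
H(z)=\begin{cases}1+z,&z\ge-2/3,\\[2pt] \frac13\E^{3z+2},&z\le-2/3,\end{cases}\qquad J(z)=\frac{H'(z)}{H(z)}=\frac1{\max\{1+z,\,1/3\}},\qquad m(Z)=1+\frac\kappa4Z_+ .
\]
The function $H$ is positive, increasing, convex, and $C^1$, and $H(z)\ge1+z$. For all $m\ge1$ and $\omega\in[-1,R-1]$,
\begin{equation}\label{eq:key}
\omega J(m\omega)\le\omega J(\omega)\le\rho(\omega)-\frac{\omega^2}{2R^2}.
\end{equation}
The first inequality holds because $J$ is non-increasing. For the second, if $\omega\ge-2/3$ and $\varsigma=\sqrt{1+\omega}$, then
\[
\rho(\omega)-\frac{\omega}{1+\omega}=\frac{(2\varsigma+1)\,\omega^2}{\varsigma^2(1+\varsigma)^2}\ge\frac{\omega^2}{2R^2}.
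\]
If $\omega\le-2/3$, then $\rho(\omega)\ge2\omega$, so $\rho(\omega)-3\omega\ge|\omega|\ge\omega^2$.

At an isolated node whose clock is positive and runs at rate $\lambda$, inequality~\eqref{eq:key} makes $H(m(Z)\omega)^4/\chi$ non-increasing. On a network, the spare term in $\omega^2$ absorbs the error caused by travel. For $Y\ge0$ and a non-negative function $h$ of the node and of time, define
\[
I_Y[h]=\int_0^\infty\av{\dot Z\,\E^{-2\kappa|Z-Y|}\,h}\,dt .
\]
By~\eqref{eq:sweep}, $I_Y$ is integration against a measure of total mass $1/\kappa$.

\begin{lemma}\label{lem:lyap}
For all $Y\ge0$, we have $I_Y\big[1_{Z>0}\,H(m(Z)\omega)^8\chi^{-2}\big]\le C$.
\end{lemma}

\begin{proof}
Let $a(Z)=\max\{1/m(Z),\E^{-\kappa(Y-Z)_+}\}\le1$. Let $w(Z)=2kZ$ for $Z\le0$, and $w(Z)=-\kappa\int_0^Za^2$ for $Z\ge0$. We apply Lemma~\ref{lem:state} with
\[
\ell=2\log H(m(Z)\omega)+\tfrac12w(Z),\qquad b=\omega_-+a(Z),\qquad v=\chi,\qquad\psi=\kappa\lambda\rho(\omega),
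\]
so that $g=H(m\omega)^4\E^{w}/\chi$. The four conditions in~\eqref{eq:hyp} hold for the following reasons.
\begin{itemize}
\item We have $|\omega|J(m\omega)\le3\omega_-+1/m$ and $|w'|\le2\kappa a$, so $|\ell_Z|\le\frac\kappa2(3\omega_-+a)+\kappa a\le2\kappa b$.
\item We have $\ell_\omega=2/\max\{\omega+1/m,\,1/(3m)\}$, so $|\partial_Z\log\ell_\omega|\le3m'/m\le\kappa b$.
\item For $\omega<0$ we have $|\partial_\omega\log b|=1/b\le m\le\ell_\omega$, and for $\omega>0$ this derivative is zero.
\item We have $|\partial_Z\log b|\le|a'|/a\le\kappa$.
\end{itemize}
Thus $\frac12\frac d{dt}\av{g^2}\le\av{Gg^2}$, where $G=(2\ell_Z+C_0\varepsilon b^2)\dot Z-\kappa\lambda\rho(\omega)$.

Where $Z<0$, we have $G\le C\dot Z$ and $g\le R^4f_1$. Where $Z>0$, we have $0\le\dot Z-\lambda\le\lambda\E^{-Z}$ and $b^2\le2(\omega^2+a^2)$. There, by~\eqref{eq:key} and~\eqref{eq:p},
\begin{align*}
G&=\big[\kappa\big(\omega J(m\omega)-\rho(\omega)\big)-\kappa a^2+C_0\varepsilon b^2\big]\dot Z+\kappa(\dot Z-\lambda)\rho(\omega)\\
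&\le-\frac\kappa2a^2\dot Z+C\dot Z\E^{-Z},
\end{align*}
and $\E^{-Z}g^2\le\E^{-Z}(Rm)^8\chi^{-2}\le Cf_1^2$. Altogether,
\[
\frac12\frac d{dt}\av{g^2}\le-\frac\kappa2\av{\dot Z\,1_{Z>0}\,a^2g^2}+C\av{\dot Zf_1^2}.
\]
Since $g\to0$ as $t\downarrow0$, Lemma~\ref{lem:outbreak} gives $\int_0^\infty\av{\dot Z1_{Z>0}a^2g^2}\,dt\le C$. Finally, for $Z>0$ we have $\kappa\int_0^Za^2\le5+\kappa(Z-Y)_+$, and so $a^2\E^{2w}\ge\E^{-10}\E^{-2\kappa|Z-Y|}$.
\end{proof}

\subsection{The overshoot bound}

\begin{theorem}\label{thm:lower}
There is $C>0$, depending only on $\beta,\sigma,\delta$, such that every solution of~\eqref{eq:model} under Assumptions~\ref{as:init}--\ref{as:sym} has attack rate
\[
1-\alpha\ \ge\ 1-\frac1R+\exp\Big(-\frac C\theta\Big).
\]
\end{theorem}

\begin{proof}
Let $K\ge1$, let $m_*=m(4K)\le2K$, and let $Y\in[2K,3K]$. We first bound the final state by the state near age $Y$, and then choose $Y$ and $K$.

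1) Apply Lemma~\ref{lem:state} with
\[
\ell=\log H(m_*\omega)-\frac\kappa2(Y-Z)_+,\qquad b=\E^{-\kappa(Z-Y)_+},\qquad v=1,\qquad\psi=0 .
\]
The conditions~\eqref{eq:hyp} are immediate, and $2\ell_Z=\kappa1_{Z<Y}\le\kappa b^2$. Hence $\frac12\frac d{dt}\av{g^2}\le\av{\dot Zb^2g^2}$, where $b^2g^2=\E^{-2\kappa|Z-Y|}H(m_*\omega)^4$. As $t\downarrow0$ we have $g\to0$. As $t\to\infty$ we have $Z\to\infty$ and $\omega\to-R\Omega$. Therefore
\begin{equation}\label{eq:final}
H(-m_*R\Omega)^4\le2I_Y\big[H(m_*\omega)^4\big].
\end{equation}

2) By~\eqref{eq:sweep}, the ages $Z\notin[K,4K]$ contribute at most $CK^4\E^{-2\kappa K}$ to the right side of~\eqref{eq:final}. For $Z\in[K,4K]$ we have $m_*/4\le m(Z)\le m_*$. So $H(m_*\omega)\le4H(m(Z)\omega)$ for either sign of $\omega$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:lyap}, and Jensen's inequality, these ages contribute at most
\[
C\,I_Y\big[1_{Z>0}\,y^{2kp}\big]^{1/2}\le C\,I_Y\big[1_{Z>0}\,y\big]^{kp}.
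\]
Since $\dot Z\le2$ where $Z>0$, the bound~\eqref{eq:red2} gives $\int_{2K}^{3K}I_Y[1_{Z>0}\,y]\,dY\le2B/\kappa$. We may thus choose $Y$ with $I_Y[1_{Z>0}\,y]\le C/K$. Then
\[
H(-m_*R\Omega)^4\le CK^{-kp}+CK^4\E^{-2\kappa K}.
\]
Take $K=\exp(C'/p)$, with $C'$ depending only on $\beta,\sigma,\delta$ and so large that the right side is at most $1/16$. Since $H(z)\ge1+z$, we get $m_*R\Omega\ge\frac12$, and hence $\Omega\ge1/(4RK)$. By~\eqref{eq:p}, $p$ is a constant multiple of $\theta$, which completes the proof.
\end{proof}

\section{Flow Control}\label{sec:control}

We first apply Theorem~\ref{thm:lower} to constant flows and to the controller of~\cite{butler}. That controller multiplies all flows by $1-\bar x^{1/\eta}$, where $\bar x$ is the arithmetic mean of the $x_i$ and $\eta>0$ is a sensitivity parameter.

\begin{corollary}\label{cor:feedback}
Let Assumption~\ref{as:init} hold, and let $\bar F$ be symmetric with connected graph. If $F(t)=\bar F$, then $\Omega\ge c$. If $F(t)=(1-\bar x(t)^{1/\eta})\bar F$, then $\Omega\ge\exp(-C(1+\eta))$.
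\end{corollary}

\begin{proof}
The first claim is the case $\theta=1$. For the second, note that the proof of $s\ge s_*$ in Lemma~\ref{lem:basic} uses no lower bound on the flows. Hence $\bar x\le1-s_*$, and $1-\bar x^{1/\eta}\ge1-\E^{-s_*/\eta}\ge s_*/(1+\eta)$. Apply Theorem~\ref{thm:lower} with $\theta=s_*/(1+\eta)$.
\end{proof}

We now show that the exponent $1/\theta$ is attained. The policy reopens the routes of a path faster than the infection can advance along the restricted ones. Each newly connected city is flooded with recovered travellers from the origin, so the prevalence becomes exponentially small everywhere. This leaves enough time to mix the whole population at the herd immunity threshold. From here on, the symbols introduced in Section~\ref{sec:analysis} are free for reuse. A \emph{seed} is a non-negative state $(s,e,x)$ with $s+e+x=1$ and $\frac12\le s<1$.

\begin{theorem}\label{thm:upper}
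Let $R>1$. There is $c>0$, depending only on $\beta,\sigma,\delta$, with the following property. For every seed and all sufficiently small $\theta$ (depending on the seed), there are a path network with $O(1/\theta)$ nodes and flows satisfying Assumptions~\ref{as:flow}--\ref{as:sym} such that $\Omega\le\exp(-c/\theta)$. Here one end node starts at the seed, all other nodes start fully susceptible, and each route is switched once, from $\theta\bar F_{ij}$ to $\bar F_{ij}$.
\end{theorem}

\begin{proof}
Let $\alpha_0\in(0,1/R)$ solve $V(\alpha_0,0,0)=V(1,0,0)$. An isolated epidemic conserves $V$ and ends with $s\le1/R$, and the value of $V$ at the seed exceeds $V(1,0,0)$. So the isolated solution from the seed has $s(T_0)<\alpha_0$ at some time $T_0$. Fix $\alpha_1\in(\alpha_0,1/R)$ and $\nu\in(R\alpha_1,1)$. The vector $I=e+\nu x$ satisfies
\begin{equation}\label{eq:I}
\dot I-LI=-(1-\nu)\sigma e+(\beta s-\nu\delta)x\le\big[-c_1+C_1(s-\alpha_1)_+\big]I,
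\end{equation}
where $c_1=\min\{(1-\nu)\sigma,(\nu-R\alpha_1)\delta\}$ and $C_1=\beta/\nu$. Set
\[
v=C_1+2,\qquad M_1=\tfrac12(1-1/R),\qquad a=\tfrac12M_1(\alpha_1-\alpha_0),
\]
and fix $M_2>M_1$ with $(M_2\alpha_1+1)/(M_2+1)<1/R$.

Let $n=\lfloor b/\theta\rfloor$, where $b>0$ is a small constant chosen in part 4). The constants $C$ below do not depend on $b$. The path has nodes $0,\dots,n$, with the seed at node $0$. The sizes are $N_0=Mn$, with $M\in[M_1,M_2]$, and $N_i=1$ for $i\ge1$. Every route has nominal flow $1/\theta$. With $t_1=an/v$, the policy is
\[
F_{i-1,i}(t)=F_{i,i-1}(t)=\begin{cases}1,&t<\min\{i/v,\,t_1\},\\ 1/\theta,&\text{otherwise.}\end{cases}
\]
The estimates in parts 1) and 2) are uniform in $M$.

1) \emph{The reopened part has few susceptibles.} For small $\theta$ we have $t_1>T_0$. Let $j=\lfloor vT_0\rfloor$. On $[0,T_0]$ the route $\{j,j+1\}$ has flow $1$. Sum~\eqref{eq:model} over the nodes $0,\dots,j$ with weights $N_i/N_0$ and integrate. This shows that node $0$ satisfies the integral form of the isolated equations with an error $O(1/n)$. By Gr\"onwall's inequality, $s_0(T_0)\le\alpha_0$ for small $\theta$.

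Now let $t\in[T_0,t_1]$ and $j=\lfloor vt\rfloor$. Before time $t$, the sum $\sum_{i\le j}N_is_i$ grows at rate at most $1$. Hence $Mn\,s_0(t)\le Mn\alpha_0+j+t\le Mn\alpha_0+2an$, and so
\begin{equation}\label{eq:s0}
s_0(t)\le\alpha_1\qquad\text{for }T_0\le t\le t_1 .
\end{equation}
Let $D(t)=\max_{0\le i\le vt}(s_i-s_0)$. For $t\le t_1$ we have $D^2\le n\sum_{1\le i\le vt}(s_i-s_{i-1})^2$, and the routes in this sum have flow $1/\theta$. The bound on $\int\mathcal E_t(s)\,dt$ in Lemma~\ref{lem:basic} gives $\int_0^{t_1}D^2\,dt\le C\theta n^2$. Therefore
\begin{equation}\label{eq:D}
\int_0^{t_1}D\,dt\le C\sqrt b\,n .
\end{equation}

2) \emph{The infection is suppressed.} Let $\Psi_i(t)=\exp(-(i-vt)_+)$ and $t<t_1$. If $i\le vt$, then $\Psi_i=1$ is maximal. If $i>vt$, then the routes at $i$ have flow $1$, so $(L\Psi)_i\le(\E-1)\Psi_i$. Thus
\begin{equation}\label{eq:Psi}
\dot\Psi_i\ge(L\Psi)_i+C_1\Psi_i\,1_{i>vt}.
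\end{equation}
Let $h=1$ on $[0,T_0]$ and $h=D$ afterwards. By~\eqref{eq:s0}, $(s_i-\alpha_1)_+\le h$ for $i\le vt$. Comparing~\eqref{eq:I} with~\eqref{eq:Psi} gives $I(t)\le\Psi(t)\exp(-c_1t+C_1\int_0^th)$. By~\eqref{eq:D},
\begin{equation}\label{eq:small}
\max_i(e_i+x_i)(t_1)\le\nu^{-1}\exp\big(C_1T_0-c_1an/v+C\sqrt b\,n\big).
\end{equation}

3) \emph{The choice of $M$.} Recall that $\dot u\le Lu+\beta u$. The vector $q=(u-\Psi)_+$ vanishes at $t=0$ and at all nodes $i\le vt$. By~\eqref{eq:Psi} and $C_1\ge\beta$, it satisfies $\dot q\le Lq+\beta q$. Hence $u\le\Psi$ on $[0,t_1]$, and $\sum_{i\ge1}u_i(t_1)\le an+2$. For $M=M_1$ and large $n$, this gives $\av{u(t_1)}\le M_1+a+2/n<1-1/R$. For $M=M_2$, the bound~\eqref{eq:s0} gives $\av{s(t_1)}<1/R$. By continuity, we can choose $M$ so that $\av{s(t_1)}=1/R$.

4) \emph{The final mixing.} After time $t_1$, the matrix $L$ is the generator of a fixed nearest-neighbour Markov chain. From any node, its expected time to reach node $0$ is at most $\theta n(n+1)/2\le\theta n^2$. Two independent copies of the chain have met by the time the upper one reaches $0$. So they meet within time $\tau=2\theta n^2\le2bn$ with probability at least $\frac12$. It follows that
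\[
\big|\E^{tL}s(t_1)-1/R\big|\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for }t\ge0 .
\]
We have $s(t_1+t)\le\E^{tL}s(t_1)$ and $\frac d{dt}(e+x)\le L(e+x)+\beta(s-1/R)_+(e+x)$. Hence $\max_i(e_i+x_i)$ grows by a factor of at most $\E^{2\beta\tau}\le\E^{4\beta bn}$ after $t_1$.

Let $c_2=c_1a/(2v)$, and choose $b$ so that $C\sqrt b+4\beta b\le c_2/2$, with $C$ as in~\eqref{eq:small}. For small $\theta$ we then have $e+x\le\E^{-c_2n}$ for all $t\ge t_1$. At time $t_2=t_1+n\tau$, variation of constants gives
\[
|s(t_2)-1/R|\le2^{-n}+\beta n\tau\,\E^{-c_2n}.
\]
So $V(t_2)\le\E^{-cn}$ for small $\theta$, and~\eqref{eq:V} completes the proof.
\end{proof}

\begin{corollary}\label{cor:law}
Fix $\beta,\sigma,\delta$ with $R>1$. Let $\Omega^*(\theta)$ be the infimum of $\Omega$ over all networks, initial states, and flows that satisfy Assumptions~\ref{as:init}--\ref{as:sym}. Then
\[
\exp(-C/\theta)\le\Omega^*(\theta)\le\exp(-c/\theta)\qquad\text{for all }\theta\in(0,1].
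\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper}, with one fixed seed, gives the upper bound for $\theta$ below some $\theta_0$. For $\theta\ge\theta_0$, use $\Omega\le1/R$ and decrease $c$.
\end{proof}

Thus, on a symmetric network, ending within $\epsilon$ of the herd immunity threshold requires the flow on some route to vary by a factor of at least $c\log(1/\epsilon)$. On suitable networks, a factor of this order is enough.

\section{One-Way Flows}\label{sec:ring}

The model in~\cite{butler} requires only balanced flows. The following example shows that Theorem~\ref{thm:lower} fails in that generality, even for $\theta=1$.

\begin{theorem}\label{thm:ring}
Let $R>1$. For every seed and every $\epsilon\in(0,1)$, there is a directed cycle with constant balanced flow for which $\Omega^2\le6\epsilon$. Here one node starts at the seed, and all other nodes start fully susceptible.
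\end{theorem}

\begin{proof}
Consider the SEIR system with vital dynamics,
\begin{equation}\label{eq:vital}
\dot s=\mu(1-s)-\beta sx,\qquad \dot e=\beta sx-(\sigma+\mu)e,\qquad \dot x=\sigma e-(\delta+\mu)x .
\end{equation}
If $\mu>0$ and $\beta\sigma>(\sigma+\mu)(\delta+\mu)$, it has the equilibrium
\[
s^*=\frac{(\sigma+\mu)(\delta+\mu)}{\beta\sigma},\qquad x^*=\frac{\mu(1-s^*)}{\beta s^*},\qquad e^*=\frac{(\delta+\mu)x^*}\sigma .
\]
By~\cite{li}, this equilibrium is asymptotically stable and attracts every solution in the set $\{s,e,x>0,\ s+e+x<1\}$. The solution from the seed lies in that set for $t>0$. As $\mu\to0$, the equilibrium tends to $(1/R,0,0)$, so we can fix $\mu$ with $V(s^*,e^*,x^*)<\epsilon$. Since $(1-\epsilon)(\E^\epsilon-1)<\epsilon$, we can also fix $v>0$ with
\[
\gamma:=\epsilon-(1-\epsilon)(\E^\epsilon-1+\beta/v)>0 .
\]

Take the cycle $0\to1\to\dots\to n\to0$ with flow $v$ on each edge, $N_0=v/\mu$, and $N_i=1$ for $i\ge1$. The seed is at node $0$. Let $t_1=(1-\epsilon)n/v$. The function $\exp((v(\E^\epsilon-1)+\beta)t-\epsilon i)$ solves $\dot q=Lq+\beta q$ at the nodes $i\ge1$ and is at least $1$ at node $0$. It therefore bounds $u_i(t)$, and so $u_n\le\E^{-\gamma n}$ on $[0,t_1]$.

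On this interval, node $0$ obeys~\eqref{eq:vital} with a perturbation of size $O(\E^{-\gamma n})$. An asymptotically stable equilibrium is stable under small persistent perturbations: solutions that start close enough to it remain in any prescribed neighbourhood if the perturbation is uniformly small enough~\cite[Ch.~9]{khalil}. Hence there is $T_0$, independent of $n$, such that $V_0\le\epsilon$ on $[T_0,t_1]$ for all large $n$.

Let $V_{\mathrm f}=V(1,0,0)<1$. By Lemma~\ref{lem:basic}, $\frac d{dt}\sum_{i\ge1}V_i\le v(V_0-V_n)$, and $V_n=V_{\mathrm f}+o(1)$ uniformly on $[0,t_1]$ as $n\to\infty$. Therefore
\[
\sum_{i\ge1}V_i(t_1)\le nV_{\mathrm f}+(1-\epsilon)n(\epsilon-V_{\mathrm f})+o(n)\le2\epsilon n+o(n).
\]
For large $n$ we get $\av{V(t_1)}\le3\epsilon$, and~\eqref{eq:V} gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the model~\eqref{eq:model} under Assumptions~\ref{as:init}--\ref{as:sym}, we have shown that the least overshoot attainable by controlling travel is $\exp(-\Theta(1/\theta))$. No choice of a connected symmetric network, of its populations, or of permanent restrictions can bring the attack rate arbitrarily close to the herd immunity threshold. Approaching the threshold requires flows that are asymmetric or that vary over time by an unbounded factor, and we have given an example of each.

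The constants in our proof are far from optimal, so the result is a structural limit and gives no useful numerical estimate for a particular epidemic. The two examples use large, specially designed networks with fast travel, and they serve only to show that the limit cannot be improved. Several questions remain open. The first is the best constant for constant symmetric flows. The second is whether the rate $\exp(-c/\theta)$ can be attained when all routes must be scaled by one common factor. Finally, our proof does not cover heterogeneous spread parameters, or the discrete-time and state-dependent travel versions of the model in~\cite{butler}.

\end{document}
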